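# Optimizing Return Distributions with Finite Memory: Exact Exponents from the Mahler Measure of the Discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stock augmentation lets dynamic programming optimize objectives such as conditional value-at-risk (CVaR), at the price of a real-valued state variable. We ask how many memory states an agent needs in place of this variable to be $\varepsilon$-optimal in a fixed finite Markov decision process with integer rewards. The answer depends on the arithmetic of the discount $\gamma$. Let $M(\gamma)$ be its Mahler measure, infinite for transcendental $\gamma$, and let $\theta=1-\log(1/\gamma)/\log M(\gamma)$. We prove that the worst-case exponent of $1/\varepsilon$ is exactly $\theta$ for CVaR and for generating a desired return, and exactly $\theta/2$ for optimistic CVaR. This holds for every algebraic discount, and for every transcendental discount outside a set of Hausdorff dimension zero. For $\gamma=p/q$ in lowest terms, $\theta=\log p/\log q$. Among algebraic discounts, polylogarithmically many states suffice in all instances precisely when $1/\gamma$ is a Pisot or Salem number.

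**Keywords:** risk-sensitive reinforcement learning, stock augmentation, finite-memory policies, Mahler measure

## 1 Introduction

In reinforcement learning with the expected discounted return as its objective, an optimal agent needs no memory. Other functionals of the return distribution generally require some knowledge of the past. Ávila Pires et al. (2025), building on Bäuerle and Ott (2011), showed that for many of them a single statistic is enough. This statistic is the *stock*, updated by $C_{t+1}=(C_t+R_{t+1})/\gamma$. Their applications include generating a desired return, maximizing CVaR, and maximizing a risk-seeking counterpart called optimistic CVaR.

The stock is a real number, and its update magnifies any rounding error at every step. *How much of the stock does an agent have to remember?*

Rounding to a uniform grid shows that $O(1/\varepsilon)$ memory states suffice for accuracy $\varepsilon$ (see, for example, Muni et al., 2026). Sometimes this is very wasteful. With integer rewards, $C_0=0$ and $\gamma=1/2$, the stock is always an integer. With $\gamma=2/3$, it can gain one binary digit at each step. These digits are costly to store, but discounting makes the later ones matter less.

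We determine the exact exponent that results from this trade-off. It is governed by the Mahler measure of $\gamma$, and it is halved when the agent is risk-seeking.

### 1.1 Paper Summary and Contributions

1. We construct finite-memory policies whose exponent is strictly smaller than that of the uniform grid at every algebraic discount.
2. We prove matching lower bounds against all finite-memory policies, including randomized ones that do not track the stock.
3. We show that convex utilities have half the exponent of concave ones. The proof rests on an inequality between the entropy of the stock and the probability that the stock still matters.
4. For almost every discount, we prove an anti-concentration bound for $\sum_{t<T}\gamma^t\xi_t$, with bounded integer noise $\xi_t$, at scales exponentially finer than $\gamma^T$. This gives the lower bounds in the transcendental case.

### 1.2 Paper Outline

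Section 2 fixes notation. Section 3 formulates the problem and works through an example. Section 4 states the main results and compares them with earlier work, and Section 5 applies them. Section 6 lists open questions. The remaining proofs are in Appendices A–D, and Appendix E summarizes the guarantees.

## 2 Preliminaries

Fix $\gamma\in(0,1)$, and write $\beta\doteq1/\gamma$ and $\ell\doteq\log\beta$. Let $x_+\doteq\max\{x,0\}$ and $x_-\doteq\min\{x,0\}$.

**Assumption 1 (Finite MDP with integer rewards).** *The Markov decision process (MDP) has a finite state space $\mathcal S$ and finitely many actions. Its rewards, which may be random, are integers bounded in absolute value by some $r_{\max}\ge1$. Its dynamics do not depend on the stock.*

Rational rewards are covered by rescaling. An *instance* is such an MDP together with an initial state $s_0$ and an initial stock $c_0\in\mathbb R$. General policies may use the whole history and private randomness.

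The return from time $t$ is $G_t\doteq\sum_{i\ge0}\gamma^iR_{t+i+1}$, and $G\doteq G_0$. With $D\doteq r_{\max}/(1-\gamma)$, we have $|G_t|\le D$ and
$$C_{t+1}=\beta(C_t+R_{t+1}),\qquad c_0+G=\gamma^t(C_t+G_t).\tag{1}$$

We identify polynomials with their coefficient vectors. The *Mahler measure* of $Q(x)=a\prod_i(x-z_i)$ is $M(Q)\doteq|a|\prod_i\max\{1,|z_i|\}$. It is multiplicative and satisfies the classical inequalities
$$M(Q)\le\|Q\|_2\le2^{\deg Q}M(Q).\tag{2}$$

For algebraic $\gamma$, let $d$ be the degree and $M=M(\gamma)$ the Mahler measure of its primitive minimal polynomial over $\mathbb Z$. We have $M(\gamma)=M(\beta)\ge\beta$. Equality holds exactly when $\beta$ is an algebraic integer whose other conjugates lie in the closed unit disc, that is, a *Pisot or Salem number*. Define
$$b\doteq\log M-\ell,\qquad\theta(\gamma)\doteq\frac{b}{\log M}=1-\frac{\log(1/\gamma)}{\log M(\gamma)}.$$
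For transcendental $\gamma$, set $\theta(\gamma)\doteq1$.

## 3 Finite-Memory Return Distribution Optimization

### 3.1 Problem Formulation

**Definition 2 ($N$-State Policy).** *An $N$-state policy has a memory $Z_t\in\{1,\dots,N\}$, with $Z_0$ possibly random. It draws $A_t$ from a kernel depending on $(Z_t,S_t)$, and $Z_{t+1}$ from a kernel depending on $(Z_t,S_t,A_t,R_{t+1},S_{t+1})$. We write $\Pi_N$ for the set of these policies.*

The kernels may be tailored to the instance. The policy observes neither the stock nor the time.

**Definition 3 (Memory Exponent).** *For an objective $J$ and an instance, let*
$$\mathrm{Loss}(N)\doteq\sup_\pi J(\pi)-\sup_{\pi\in\Pi_N}J(\pi),\qquad\mathrm{Mem}(\varepsilon)\doteq\min\{N:\mathrm{Loss}(N)\le\varepsilon\}.$$
*The memory exponent of $J$ at $\gamma$ is*
$$\sup_{\text{instances}}\ \limsup_{\varepsilon\to0}\frac{\log\mathrm{Mem}(\varepsilon)}{\log(1/\varepsilon)}.$$

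The instance is fixed before $\varepsilon$ tends to zero. A lower bound therefore cannot build the required precision into the rewards or the state space.

We first study the expected utilities $J(\pi)=\mathbb Ef(c_0+G)$ with
$$f(x)=\alpha x-|x|\quad(\textit{concave case})\qquad\text{or}\qquad f(x)=\alpha x+|x|\quad(\textit{convex case}),$$
where $\alpha\in\mathbb R$. Up to a positive factor, these are all the nonlinear functions satisfying $f(tx)=tf(x)$ for $t>0$. They include the utilities $-|x|$, $x_-$ and $x_+$ used by Ávila Pires et al. (2025).

### 3.2 Example: Rational Discounts

**Proposition 4.** *Let $\gamma=p/q$ in lowest terms with $p\ge2$, and let $f(x)=-|x|$. Every instance has $\mathrm{Loss}(N)=O(N^{-\log q/\log p})$. There is a single-state instance with*
$$\mathrm{Loss}(N)\ge\tfrac14(2pN)^{-\log q/\log p}\qquad\text{for all }N.$$

**Proof.** The upper bound is proved in Appendix A.3. For the lower bound, let $c_0=0$ and let the actions be $-q,\dots,q$. The reward is $A_t+\xi_t$, where the $\xi_t$ are independent and uniform on $\{0,\dots,p-1\}$. Playing $A_t=-\lceil C_t\rceil$ keeps $|C_t|\le q$, so it achieves $G=0$ by (1).

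Take an $N$-state policy and fix its internal randomness. Let $T$ be least with $p^T\ge2N$, and note that
$$p^TC_T=\sum_{t<T}q^{T-t}p^t(A_t+\xi_t).$$
If two noise sequences first differ at time $t<T$, their actions agree through time $t$, so these integers differ modulo $p^{t+1}$. Thus $C_T$ is uniform on $p^T$ values that are at least $p^{-T}$ apart.

Given the noise from time $T$ onward, $G_T$ is a function of $Z_T$ and takes at most $N$ values. Hence $|C_T+G_T|\ge p^{-T}/2$ with probability at least $1/2$. By (1), $\mathbb E|G|\ge q^{-T}/4$, and the claim follows from $p^T<2pN$. ∎

## 4 Memory Exponents

**Theorem 5 (Memory Exponents).** *There is a set $\mathcal E\subset(0,1)$ of transcendental numbers, of Hausdorff dimension zero, such that for every $\gamma\in(0,1)\setminus\mathcal E$ the memory exponent is*
$$\theta(\gamma)\ \text{ in the concave case},\qquad\theta(\gamma)/2\ \text{ in the convex case}.$$
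*For $\gamma\in\mathcal E$, these values are upper bounds.*

| $\gamma$ | $1/2$ | $0.51$ | $(\sqrt5-1)/2$ | $2/3$ | $2^{-1/n}$ | $0.997$ |
|---|---|---|---|---|---|---|
| $\theta(\gamma)$ | $0$ | $\approx0.854$ | $0$ | $\approx0.631$ | $1-1/n$ | $\approx0.9996$ |

*Table 1: Sample values of the exponent. The first and last discounts are those in the experiments of Ávila Pires et al. (2025).*

### 4.1 Upper Bounds

**Theorem 6 (Upper Bounds).** *Fix an MDP and $f$. The following bounds hold uniformly in $c_0$.*

1. *For every $\gamma$, $\mathrm{Loss}(N)$ is $O(N^{-1})$ in the concave case and $O(N^{-2})$ in the convex case.*
2. *If $\gamma$ is algebraic and $\theta>0$, then $\mathrm{Loss}(N)$ is at most $N^{-1/\theta+o(1)}$ in the concave case and at most $N^{-2/\theta+o(1)}$ in the convex case.*
3. *If $\theta=0$, then $\mathrm{Mem}(\varepsilon)=O(\log^d(1/\varepsilon))$ in both cases.*

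### 4.2 Lower Bounds

The lower bounds use a property of $\gamma$ called spreading, which we define in Section 4.3.

**Theorem 7 (Lower Bounds).** *Suppose that $\gamma$ is $(h,\rho)$-spreading with $\ell<h\le\rho$, and let $\eta>0$. There are instances with $c_0=0$ such that, for all large $N$,*
$$\mathrm{Loss}(N)\ge N^{-\frac{\rho}{h-\ell}-\eta}\quad\text{(concave case)},\qquad\mathrm{Loss}(N)\ge N^{-\frac{2\rho}{h-\ell}-\eta}\quad\text{(convex case)}.$$
*This remains true if the kernels of the policy may depend on time.*

### 4.3 Conditions Overview

**Definition 8 (Spreading).** *We call $\gamma$ $(h,\rho)$-spreading if there is an integer $L\ge1$ such that, for independent $\xi_t$ uniform on $\{0,\dots,L-1\}$ and all large $T$,*
$$\sup_{x\in\mathbb R}\mathbb P\Big(\Big|\sum_{t<T}\gamma^t\xi_t-x\Big|\le e^{-\rho T}\Big)\le e^{-hT}.$$

**Definition 9 (Tameness).** *We call $\gamma$ tame if for every $A>0$ there is $K>0$ such that $|Q(\gamma)|\ge e^{-K(1+\deg Q)}$ for all nonzero $Q\in\mathbb Z[x]$ with $M(Q)\le e^A$.*

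**Theorem 10 (Conditions for Spreading).**

1. *An algebraic $\gamma$ is $(h,\rho)$-spreading whenever $h<\log M<\rho$.*
2. *A tame $\gamma$ is $(\rho-4,\rho)$-spreading for every $\rho>4$.*
3. *The discounts that are not tame form a set of Hausdorff dimension zero.*

**Proof of Theorem 5.** Let $\mathcal E$ consist of the transcendental discounts that are not tame. Theorem 6 gives the upper bounds, and there is nothing more to prove when $\theta=0$. For all other $\gamma\notin\mathcal E$, Theorem 10 supplies pairs $(h,\rho)$ with $\rho/(h-\ell)$ arbitrarily close to $1/\theta$. Now apply Theorem 7. ∎

### 4.4 Analysis Overview

The Mahler measure enters through a classical estimate (cf. Garsia, 1962).

**Lemma 11 (Separation).** *Let $\gamma$ be algebraic, and let $P\in\mathbb Z[x]$ have degree less than $t$ and coefficients in $[-L,L]$. Then $P(\gamma)=0$ or $|P(\gamma)|\ge(Lt)^{1-d}M^{-t}$. Consequently, distinct stocks reachable in $t\ge1$ steps from a common stock differ by at least $(2r_{\max}t)^{1-d}e^{-bt}$.*

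**Proof.** Let the minimal polynomial have leading coefficient $a$ and roots $\gamma_1=\gamma,\dots,\gamma_d$. If $P(\gamma)\ne0$, then $a^t\prod_iP(\gamma_i)$ is a nonzero integer. The first claim follows from $|P(\gamma_i)|\le Lt\max\{1,|\gamma_i|\}^t$ for $i\ge2$. A difference of two stocks has the form $\beta^tP(\gamma)$ with $L=2r_{\max}$. ∎

*The concave upper bound.* Only stocks in $[-D,D]$ need to be told apart, and at time $T$ there are at most about $N=e^{bT}$ of them. Our policy stores the stock exactly until time $T$, and only then starts rounding. It loses about $\gamma^T/N=M^{-T}$.

*The convex upper bound.* Here rounding can be made to cost $N^{-2}$, which by itself gives the exponent $\theta/(1+\theta)$. To reach $\theta/2$, we show that the probability of remaining in $[-D,D]$ is controlled by the second derivative of the value function. This derivative has bounded total mass. So the stock can spread over many relevant values only on an event of small probability.

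*The lower bounds.* An agent can keep the stock bounded with actions that carry about $\ell$ nats per step, as in the data-rate theorem of control theory (Nair and Evans, 2004). We offer just enough actions for this, and add noise carrying $h$ nats per step. The remaining $h-\ell$ nats accumulate in the low-order digits of the stock, and the update eventually makes any forgotten digit significant.

*Transcendental discounts.* We apply a reverse Minkowski theorem to integer polynomials, under a norm that penalizes their value at $\gamma$. The only possible obstruction to spreading is a dense sublattice. Using multiplication by $x$, we show that this sublattice can be taken to consist of the multiples of one polynomial of bounded Mahler measure. Tameness says that this polynomial is not too small at $\gamma$.

### 4.5 Previous Finite-Memory Results

Muni et al. (2026) restrict the stock to a bounded interval and round it to a uniform grid, with CVaR loss proportional to the mesh. The concave half of Theorem 6(1) is this known bound. Brázdil et al. (2013) approximate solvency problems in which wealth follows a similar recursion. Křetínský and Meggendorfer (2018) study the memory needed for CVaR under reachability and mean-payoff objectives.

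In automata theory, the stock appears under the name *gap*. Boker and Henzinger (2014) round gaps to determinize discounted-sum automata approximately, and show that a power of $1/\varepsilon$ states can be necessary. Bansal et al. (2022b) build approximate comparison automata with $O(1/\varepsilon)$ states. For rational $\gamma$, exact comparison automata exist in general only when $1/\gamma$ is an integer (Bansal et al., 2022a). In that integer case, Bertrand et al. (2026) synthesize finite-memory policies that are optimal for piecewise-constant utilities and near-optimal for piecewise-Lipschitz ones.

Berend and Frougny (1994) characterize Pisot bases by the existence of finite automata for normalizing expansions. The link between Mahler measure and the entropy of $\sum_t\gamma^t\xi_t$ is also well established (Garsia, 1962; Breuillard and Varjú, 2020), and Theorem 10(1) is an elementary version of it for large alphabets.

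To our knowledge, the memory exponents in Theorem 5, the factor of two between them, and Theorem 10(2) are new.

## 5 Applications

### 5.1 Generating Desired Returns

To aim at a return $g$, take $f(x)=-|x|$ and $c_0=-g$. By Theorem 5, the memory exponent is $\theta(\gamma)$ for $\gamma\notin\mathcal E$. For these discounts, polylogarithmically many states suffice in every instance if and only if $1/\gamma$ is a Pisot or Salem number.

For example, at $\gamma=0.5$ every instance needs only $O(\log(1/\varepsilon))$ states. At $\gamma=0.51$, the single-state instance of Proposition 4 needs more than $\varepsilon^{-0.85}$ states for small $\varepsilon$.

### 5.2 Maximizing the Conditional Value-at-Risk

For $\tau\in(0,1)$, the $\tau$-CVaR is the mean of the lowest $\tau$-fraction of returns. It satisfies (Rockafellar and Uryasev, 2000)
$$\mathrm{CVaR}_\tau(G)=\max_c\big(-c+\tau^{-1}\mathbb E(c+G)_-\big),\tag{3}$$
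where the maximum is attained whenever $-c$ is a $\tau$-quantile of $G$.

**Theorem 12.** *For every $\tau\in(0,1)$ and $\gamma\notin\mathcal E$, the memory exponent of the $\tau$-CVaR is $\theta(\gamma)$.*

The exponent $1$ of the uniform grid is therefore optimal at almost every discount, and suboptimal at every algebraic one.

### 5.3 Maximizing the Optimistic Conditional Value-at-Risk

The optimistic $\tau$-CVaR is the mean of the highest $\tau$-fraction of returns. Applying (3) to $-G$ gives
$$\mathrm{OCVaR}_\tau(G)=\min_c\big(-c+\tau^{-1}\mathbb E(c+G)_+\big),\tag{4}$$
where the minimum is attained whenever $-c$ is a $(1-\tau)$-quantile.

**Theorem 13.** *For every $\tau\in(0,1)$ and $\gamma\notin\mathcal E$, the memory exponent of the optimistic $\tau$-CVaR is $\theta(\gamma)/2$.*

When $\theta>0$, a risk-seeking agent thus needs, in the worst case, asymptotically half as many bits as a risk-averse one.

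## 6 Conclusion

For positively homogeneous scalar utilities and both forms of CVaR, the cost of replacing the stock by a finite memory is set by two rates. The return accumulates information at a rate of up to $\log M(\gamma)$, and discounting reduces the importance of the future at rate $\log(1/\gamma)$. Their ratio, together with the direction of the agent's risk attitude, determines the memory exponent.

### 6.1 Open Theoretical Questions

*Can the exceptional set be removed?* We have not proved the lower bounds for $\gamma\in\mathcal E$, and we do not know whether $\mathcal E$ is empty.

*Does a single instance attain the exponent?* Proposition 4 gives one for rational discounts and $f(x)=-|x|$. In general, our instances only approach the exponent.

*Can the exponent vanish at algebraic discounts arbitrarily close to one?* Pisot numbers are bounded away from one. By Theorem 5, the question is therefore equivalent to Lehmer's problem for Salem numbers, which asks whether they accumulate at one.

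## Appendix A. Analysis of the Upper Bounds

Implied constants in this appendix may depend on $\gamma$, $f$ and the MDP, but not on the stock.

### A.1 The Optimal Policy

Let $V(s,c)\doteq\sup_\pi\mathbb Ef(c+G)$, for the MDP started at $s$. This function is Lipschitz in $c$, and $V(s,c)=f(c)+O(1)$. Conditioning on the first transition and using homogeneity gives
$$V(s,c)=\gamma\max_a\mathbb E\big[V(S_1,\beta(c+R_1))\mid S_0=s,A_0=a\big].\tag{5}$$
Let $\pi^*(s,c)$ be a maximizing action. Under $\pi^*$, the process $\gamma^tV(S_t,C_t)$ is a bounded martingale with limit $f(c_0+G)$, so $\pi^*$ is optimal.

Call $(s,c)$ *live* if $|c|\le D$, and *settled* otherwise. Since $\beta(D-r_{\max})=D$, each of the regions $c>D$ and $c<-D$ is absorbing. In each region the sign of $c+G$ is fixed, so $f$ acts linearly, and we choose $\pi^*(s,c)$ independent of $c$ there. Two memory states then implement $\pi^*$ on all settled states.

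Suppose a policy follows $\pi^*$ until a bounded stopping time $\nu$, and then switches to a policy that loses at most $\Delta_\nu$ from $(S_\nu,C_\nu)$. By (1) and optional stopping, its loss is at most
$$\mathbb E[\gamma^\nu\Delta_\nu].\tag{6}$$

### A.2 Rounding

The next lemma proves Theorem 6(1). Its convex case stores a dual variable, in the spirit of the risk-level augmentation of Chow et al. (2015).

**Lemma 14 (Rounding Machine).** *For each $m\ge1$ there are kernels on $O(m)$ memory states with the following property. For every $(s,c)$, some initial memory state gives loss $O(m^{-1})$ in the concave case and $O(m^{-2})$ in the convex case.*

**Proof.** *Concave case.* Play $\pi^*(S_t,\hat C_t)$, where $\hat C_t$ is initialized and updated like the stock, and is then rounded to the nearest multiple of $D/m$ if it is live. Once it is settled, only its sign has to be stored.

Let $e_t=O(1/m)$ be the rounding error at time $t$. By (5) and the Lipschitz property, the rounding at time $t$ changes $\mathbb E\gamma^tV(S_t,\hat C_t)$ by $O(\gamma^t/m)$. Letting $t\to\infty$ gives
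$$\mathbb Ef\Big(c+G+\sum_t\gamma^te_t\Big)\ge V(s,c)-O(1/m).$$
Removing the sum changes the left side by $O(1/m)$.

*Convex case.* Let $I=[\alpha-1,\alpha+1]$, so that $f(x)=\max_{y\in I}yx$. For $p\in I$, let $W(s,p)$ be the supremum of $\mathbb E[YG]$ over policies started at $s$ and $I$-valued random variables $Y$ with mean $p$, jointly distributed with the trajectory. Then
$$V(s,c)=\sup_{p\in I}\big(cp+W(s,p)\big).$$
Choosing between two pairs $(\pi,Y)$ by an initial coin toss shows that $W(s,\cdot)$ is concave. Moving $Y$ toward an endpoint of $I$ changes its mean from $p$ to $p'$ at $L^1$-distance $|p-p'|$, so $W(s,\cdot)$ is $D$-Lipschitz.

For each $s$, take as *nodes* a uniform grid of mesh $2/m$ on $I$, and add a point wherever the slope of $W(s,\cdot)$ crosses a multiple of $D/m$. There are $O(m)$ nodes. Between adjacent nodes, both the distance and the variation in slope are $O(1/m)$. Linear interpolation therefore has error $O(m^{-2})$.

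For each $s$ and node $p$, fix a pair $(\pi,Y)$ within $m^{-2}$ of $W(s,p)$, and let $p'\doteq\mathbb E[Y\mid A_0,R_1,S_1]$. Then $\mathbb Ep'=p$ and
$$W(s,p)\le\mathbb E[p'R_1+\gamma W(S_1,p')]+m^{-2}.$$
The machine stores the index of a node. At $(s,p)$, it draws the first action of $\pi$ and observes the transition. It then moves at random to one of the two nodes of the new state adjacent to $p'$, with conditional mean $p'$.

The successive nodes $P_t$ form a bounded martingale with a limit $P_\infty\in I$. Given the past,
$$W(S_t,P_t)\le\mathbb E[P_{t+1}R_{t+1}+\gamma W(S_{t+1},P_{t+1})]+O(m^{-2}).$$
Sum these inequalities with weights $\gamma^t$, and use $\mathbb E[P_{t+1}R_{t+1}]=\mathbb E[P_\infty R_{t+1}]$. This gives
$$\mathbb Ef(c+G)\ge\mathbb E[P_\infty(c+G)]\ge cP_0+W(s,P_0)-O(m^{-2}).$$
For the best initial node, the right side is at least $V(s,c)-O(m^{-2})$. ∎

### A.3 Delayed Rounding

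From now on in this appendix, $\gamma$ is algebraic. By Lemma 11, the number of live states reachable at time $t$ is
$$O\big((t+1)^{d-1}e^{bt}\big).\tag{7}$$

Follow $\pi^*$, storing $(t,C_t)$ while the state is live and $t<T$. If the state is still live at time $T$, switch to the machine of Lemma 14 with $m=\lceil e^{bT}\rceil$. This policy has $O(T^de^{bT})$ memory states. By (6), it loses $O(\gamma^Te^{-bT})=O(M^{-T})$ in both cases.

This proves Theorem 6(3) and the concave half of Theorem 6(2). For $\gamma=p/q$ with $p\ge2$, we have $d=1$, $M=q$ and $e^b=p$. Summing (7) gives $O(p^T)$ memory states, which proves the upper bound in Proposition 4.

### A.4 Convex Utilities

Let $f$ be convex and $b>0$. Let $X_t=(S_t,C_t)$ be the Markov chain generated by $\pi^*$, and define
$$u_n(x)\doteq\mathbb P(X_n\text{ is live}\mid X_0=x).$$

**Lemma 15 (Survival).** *If the distinct stock values in a set $\mathcal X$ of augmented states are at least $\gamma^n$ apart, then $\sum_{x\in\mathcal X}u_n(x)\le K_0\doteq2|\mathcal S|(8D+1)$.*

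**Proof.** The function $V(s,\cdot)$ is convex with slopes in $I$. Its second derivative is thus a measure $\mu_s$ of mass at most $2$.

Let $\delta=4D\gamma^n$, and run $\pi^*$ from $(s,c)$. If $X_n$ is live, then $|c+G|\le\delta/2$ by (1). The same history-based policy can be used from $(s,c\pm\delta)$, and
$$f(y+\delta)+f(y-\delta)-2f(y)=2(\delta-|y|)_+.$$
Therefore
$$\delta\,u_n(s,c)\le V(s,c+\delta)+V(s,c-\delta)-2V(s,c)\le\delta\,\mu_s([c-\delta,c+\delta]).$$
For fixed $s$, each real number lies in at most $8D+1$ of these intervals as $(s,c)$ ranges over $\mathcal X$. Summing gives the claim. ∎

**Lemma 16 (Entropy and Survival).** *For every $\eta>0$ there is $B_\eta$, independent of $c_0$, with the following property. Let $\mathcal X$ be a set of live states with $\mathbb P(X_T\in\mathcal X)=e^{-\sigma}>0$. Then the entropy of $X_T$, conditioned on the event $X_T\in\mathcal X$, is at most*
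$$(b/\ell+\eta)\,\sigma+\eta T+B_\eta.$$

**Proof.** For $j\ge1$, let $n$ be the least positive integer with $\gamma^n\le(2r_{\max}j)^{1-d}e^{-bj}$. Fix $j$ large enough that $n/j\le b/\ell+\eta$ and $\log K_0\le\eta j$. By enlarging $B_\eta$, we may assume $T\ge n+2j$.

Let $\widetilde{\mathbb P}$ be the law of $(X_0,\dots,X_T)$ conditioned on $X_T\in\mathcal X$, and let $\mathrm{Ent}$ denote entropy under this law. Define
$$\sigma_t\doteq\widetilde{\mathbb E}\,\mathrm{KL}\big(\widetilde{\mathbb P}(X_{t+1}\in\cdot\mid X_0,\dots,X_t)\,\big\|\,\mathbb P(X_{t+1}\in\cdot\mid X_t)\big)\ge0.$$
The chain rule gives $\sum_{t<T}\sigma_t=\sigma$.

Let $j\le t\le T-n$. Settled states stay settled, so $X_{t+n}$ is live almost surely under $\widetilde{\mathbb P}$. A law carried by an event of reference probability $u$ has divergence at least $\log(1/u)$ from the reference law. Applied to the $n$ steps after time $t$, this gives
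$$\widetilde{\mathbb E}\log\frac1{u_n(X_t)}\le\sigma_t+\dots+\sigma_{t+n-1}.$$

By Lemmas 11 and 15, $u_n/K_0$ sums to at most one over the values of $X_t$ that are possible given $X_{t-j}$. Gibbs' inequality now yields
$$\mathrm{Ent}(X_t)-\mathrm{Ent}(X_{t-j})\le\mathrm{Ent}(X_t\mid X_{t-j})\le\log K_0+\sigma_t+\dots+\sigma_{t+n-1}.$$
Summing over $t$, we get
$$\sum_{t=T-n-j+1}^{T-n}\mathrm{Ent}(X_t)-\sum_{t=0}^{j-1}\mathrm{Ent}(X_t)\le T\log K_0+n\sigma.$$

Each state has at most $B=|\mathcal S|(2r_{\max}+1)$ successors. Hence $\mathrm{Ent}(X_{t+1})\le\mathrm{Ent}(X_t)+\log B$, and $\mathrm{Ent}(X_0)=0$. The left side is therefore at least $j\,\mathrm{Ent}(X_T)-j(n+2j)\log B$. Divide by $j$. ∎

**Proof of Theorem 6(2), convex case.** Put $\kappa=\ell/b$, so that $1+\kappa=1/\theta$. Given $m$, let $T=\lceil(2/b)\log m\rceil$. Then $\gamma^T\le m^{-2\kappa}$.

For each $t<T$, group the live states of positive probability into classes according to $\lfloor-\log_2\mathbb P(X_t=x)\rfloor$. Since $\pi^*$ is deterministic, these probabilities are at least $e^{-O(t)}$. There are thus $O(T^2)$ classes in total. Call a class *large* if it has more than $m$ elements.

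Let $\mathcal X$ be a large class at time $t$. Its elements have conditional probability at most $2/m$, so the conditional entropy is at least $\log(m/2)$. Since $t=O(\log m)$ and $\eta$ is arbitrary, Lemma 16 gives
$$\mathbb P(X_t\in\mathcal X)\le m^{-\kappa+o(1)}.$$
Also, (7) gives $e^{bt}\ge m^{1-o(1)}$, so $\gamma^t\le m^{-\kappa+o(1)}$. Both bounds are uniform over the classes and over $c_0$.

Follow $\pi^*$ and store $(t,C_t)$ until the state settles, enters a large class, or reaches time $T$. If it has settled, continue with $\pi^*$. Otherwise switch to the machine of Lemma 14. This policy has $O(T^2m)=m^{1+o(1)}$ memory states. By (6), its loss is at most
$$O(m^{-2})\Big(\gamma^T+\sum_{(t,\mathcal X)\text{ large}}\gamma^t\,\mathbb P(X_t\in\mathcal X)\Big)\le m^{-2-2\kappa+o(1)}=m^{-2/\theta+o(1)}.\qquad∎$$

## Appendix B. Analysis of the Lower Bounds

This appendix proves Theorem 7.

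### B.1 The Base Process

Take $L$ from Definition 8, and choose a block length $k$. Set
$$w\doteq\beta^kL\Big(1+\frac1{1-\gamma}\Big),\qquad\mathcal D\doteq\{iL:i\in\mathbb Z,\ |i|\le\lceil w/L\rceil\},\qquad\ell'\doteq\frac{\log|\mathcal D|}{k}.$$
Then $\ell'\to\ell$ as $k\to\infty$, and we assume $\ell'<h$.

The *base process* starts at $C_0=0$ and follows $C_{t+1}=\beta(C_t+a_t+\xi_t)$, with noise as in Definition 8. The *digit* $a_t$ lies in $\mathcal D$ when $k$ divides $t$, and is zero otherwise.

For each $|c|\le w$, fix a *stabilizing digit* $a(c)\in\mathcal D$ with $|c+a(c)|\le L$. If a block starts in $[-w,w]$ and uses this digit, the stock stays in $[-w,w]$ through the start of the next block, whatever the noise.

Given a large $N$, let $T$ be the least multiple of $k$ with $e^{(h-\ell')T}\ge2N$, and let $\delta\doteq\beta^Te^{-\rho T}\le1$. There are $e^{\ell'T}$ digit sequences before time $T$. However the digits are chosen as functions of the noise, a union bound and Definition 8 give
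$$\sup_x\mathbb P(|C_T-x|\le\delta)\le e^{\ell'T}e^{-hT}\le\frac1{2N}.\tag{8}$$

In both instances below, the nonterminal states record $t\bmod k$. Each step terminates the episode independently with probability $\zeta=1/z$, for a large integer $z$. A step that does not terminate pays $a_t+\xi_t$. Probabilities involving $C_t$ refer to the base process, that is, they are conditional on no earlier termination. Write $\bar\gamma\doteq(1-\zeta)\gamma$.

We generate the randomness of the policy from independent seeds indexed by time, and we fix these seeds. Our bounds hold for every choice of seeds, and hence on average. With the seeds fixed, two pasts with the same $Z_T$ produce the same actions under the same future randomness of the environment. This is also true of time-dependent kernels.

### B.2 Concave Utilities

The agent chooses the digits. A terminating step pays $-(z-1)a_t\pm H$ with a fair sign, where $H\ge w+z\max\mathcal D$ is an integer. The expected reward of a step does not depend on $a_t$. All policies thus have the same $\mathbb EG$, and the task is to minimize $\mathbb E|G|$.

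Given termination at step $t$, averaging $|G|$ over the sign gives
$$\gamma^t\max\{H,\,|C_t-(z-1)a_t|\}.$$
The stabilizing digits always attain the minimum value $\gamma^tH$. For every $t$, the loss of a policy is therefore at least $\zeta\bar\gamma^tH\,\mathbb P(|C_t|>3H)$.

Let $T'$ be least with $\beta^{T'-T}\delta\ge6H$, and fix the noise from time $T$ onward. Two pasts with the same $Z_T$ receive the same later rewards, so by time $T'$ the difference between their stocks has been multiplied by $\beta^{T'-T}$. If both have $|C_{T'}|\le3H$, their stocks at time $T$ were within $\delta$ of each other. Summing (8) over the $N$ memory states gives $\mathbb P(|C_{T'}|\le3H)\le1/2$.

The loss is thus at least $\frac12\zeta H\bar\gamma^{T'}$, where
$$T'=\frac{\rho T}{\ell}+O(1)=\frac{\rho\log N}{\ell(h-\ell')}+O(1).\tag{9}$$
Fixing $k$ and $z$ large enough proves the concave bound.

### B.3 Convex Utilities

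Now the environment draws each block's digit uniformly from $\mathcal D$. At every step the agent chooses a sign $y_t\in\{-1,1\}$. A terminating step pays $y_tH$ with probability $2/3$ and $-2y_tH$ otherwise, where $H\ge w+\beta^k(w+1)$ is an integer.

Again all policies have the same $\mathbb EG$. The actions do not affect the base process, so an optimal policy picks the best sign separately at each step. If $|C_t|\le H$, termination at step $t$ gives $|G|$ the conditional mean $\gamma^t(4H+y_tC_t)/3$.

Say that the agent *errs* at time $t$ if $1\le|C_t|\le H$ and $y_tC_t<0$. For every $T'$, its loss is at least
$$\tfrac23\zeta\bar\gamma^{T'}\,\mathbb P(\text{the agent errs at some }t\le T').\tag{10}$$

Call a past of length $T$ *good* if all its digits were stabilizing. There is one good past for each noise sequence, and each has probability $L^{-T}e^{-\ell'T}$. By (8), at most $L^T/(2N)$ good pasts end within $\delta$ of any given stock.

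Take a maximal family of disjoint pairs of good pasts, where the two members of a pair have the same $Z_T$ and stocks more than $\delta$ apart. The unpaired good pasts with a given $Z_T$ have stocks within $\delta$ of one another. At most $L^T/2$ good pasts are therefore unpaired, and there are at least $L^T/4$ pairs.

Let $T'$ be the least multiple of $k$ with $\beta^{T'-T}\delta\ge2(w+1)$. It satisfies (9). Continue both members of a pair to time $T'$ with the same arbitrary noise, and with the digits that stabilize the midpoint of their stocks. These continuations have total probability $e^{-\ell'(T'-T)}$.

Along each continuation, the midpoint stays in $[-w,w]$. Half the difference of the stocks starts in $(\delta/2,w]$ and grows by a factor $\beta^k$ per block. At some block boundary $t\le T'$, it lies in $[w+1,\beta^k(w+1)]$. At that time one stock is in $[-H,-1]$ and the other is in $[1,H]$. The agent chooses the same sign in both runs, so it errs in one of them.

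Summing over pairs and continuations, the probability in (10) is at least $\frac14e^{-\ell'T'}$. The loss is at least $\frac16\zeta(\bar\gamma e^{-\ell'})^{T'}$. Since $\bar\gamma e^{-\ell'}\to\gamma^2$ as $k,z\to\infty$, the convex bound follows from (9). ∎

## Appendix C. Analysis of the Conditions for Spreading

This appendix proves Theorem 10. Let $\Lambda_T$ be the lattice of integer polynomials of degree less than $T$. For nonzero $Q\in\mathbb Z[x]$, the Euclidean determinant satisfies
$$\det(Q\Lambda_r)\ge M(Q)^r.\tag{11}$$
Indeed, each Gram–Schmidt vector of $Q,xQ,\dots,x^{r-1}Q$ is $Q$ times a monic real polynomial, so it has norm at least $M(Q)$ by (2).

### C.1 Algebraic Discounts

Let $Q$ be the primitive minimal polynomial of $\gamma$. By Gauss's lemma, the noise vectors giving any one value of $\sum_{t<T}\gamma^t\xi_t$ lie in a coset of $Q\Lambda_{T-d}$. By (11) and the Cauchy–Binet formula, this lattice projects injectively onto some $T-d$ coordinates, with determinant at least $M^{T-d}T^{-d/2}$.

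The fundamental cell $\{Qu:u\in[0,1)^{T-d}\}$ has all its coordinates bounded by $\|Q\|_1$. Place a projected copy of this cell at each projected noise vector in the coset. The copies are disjoint and lie in a cube of side $L+2\|Q\|_1$. Comparing volumes, each value has probability at most
$$\big(1+2\|Q\|_1/L\big)^T\,T^{d/2}M^{d-T}.$$
For $L$ large enough, this is at most $e^{-hT}$ for all large $T$. By Lemma 11, distinct values are more than $2e^{-\rho T}$ apart for large $T$. This proves part 1. ∎

### C.2 Tame Discounts

A Euclidean lattice is *stable* if it has determinant one and all its sublattices have determinant at least one. The zero lattice has determinant one. We use two standard facts (Grayson, 1984; see also Regev and Stephens-Davidowitz, 2024).

- Sublattices of a common lattice satisfy $\det(U+U')\det(U\cap U')\le\det U\det U'$.
- Every lattice has a canonical filtration, whose successive quotients are stable lattices scaled by increasing factors.

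**Theorem 17 (Regev and Stephens-Davidowitz, 2024; Klartag and Lehec, 2025).** *There is an absolute constant $B_0$ such that every stable lattice of rank $r$ has covering radius at most $B_0\sqrt r$.*

The first paper derives this statement from the slicing conjecture, and the second proves that conjecture.

We need the following consequence. Suppose that a lattice $U$ of rank $r$ satisfies
$$\det U\le e^{\lambda(r-\operatorname{rank}U')}\det U'\qquad\text{for all sublattices }U'.\tag{12}$$
Then the last scale factor in its canonical filtration, and hence every factor, is at most $e^\lambda$. Squared covering radii are subadditive along a filtration. So $U$ has covering radius at most $B_0e^\lambda\sqrt r$.

**Proof of part 2.** Put $A=2\rho$. Let $K$ be the constant of Definition 9 for Mahler measure at most $e^{4A}$, and put $\lambda=4A(K+1)$. For a large integer $n$, give real polynomials the Euclidean norm
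$$\|P\|_*^2\doteq\|P\|_2^2+e^{2An}P(\gamma)^2.$$
Write $\det_*$ for determinants in this norm, and define $g(U)\doteq\lambda\operatorname{rank}U-\log\det_*U$. The first fact above gives
$$g(U+U')+g(U\cap U')\ge g(U)+g(U').\tag{13}$$

The maximum of $g$ over sublattices of $\Lambda_T$ is attained, because only finitely many sublattices have determinant below a given bound. By (13), there is a largest maximizer $U_T$. It contains every point of $\Lambda_T$ in its span, and it satisfies (12) for $\det_*$.

*Step 1: $U_T+xU_T\subseteq U_{T+1}$.* Let $\phi$ be either the identity or multiplication by $x$. It is injective and does not increase $\|\cdot\|_*$. Write $\phi U_T\cap U_{T+1}=\phi U'$ with $U'\subseteq U_T$. The quotient $U_T/U'$ is torsion-free, so a basis of $U'$ extends to a basis of $U_T$.

Applying $\phi$ cannot increase the distance from a basis vector to the span of its predecessors. Hence
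$$g(\phi U_T)-g(\phi U')\ge g(U_T)-g(U')\ge0.$$
By (13), $\phi U_T+U_{T+1}$ is also a maximizer in $\Lambda_{T+1}$. It therefore equals $U_{T+1}$.

*Step 2: some $U_T$ is generated by the shifts of one polynomial.* Let $w_T=T-\operatorname{rank}U_T$. For large $n$ and all $T$,
$$\det\nolimits_*\Lambda_T=\Big(1+e^{2An}\sum_{t<T}\gamma^{2t}\Big)^{1/2}\le e^{2An}.$$
Since $g(U_T)\ge g(\Lambda_T)$, we obtain
$$\lambda w_T+\log\det\nolimits_*U_T\le2An.\tag{14}$$
Also $\det_*U_T\ge\det U_T\ge1$, so $w_T\le2An/\lambda\le n/2$.

For $T\ge n$ the lattice $U_T$ is nonzero, so $U_T+xU_T$ has strictly larger rank. Step 1 then gives $w_{T+1}\le w_T$. Thus $w_{T+1}=w_T$ for some $T\in[n,2n]$. Fix this $T$. The rational span $E$ of $U_T$ has dimension $r\ge n/2$, and $\dim(E+xE)=r+1$.

Any nonzero space with this last property has a basis $Q,xQ,\dots,x^{r-1}Q$. This is clear for $r=1$. For $r\ge2$, the space $E'=\{P\in E:xP\in E\}$ has dimension $r-1$. The space $E'+xE'$ is contained in $E$ and strictly contains $E'$, so it equals $E$, and induction applies to $E'$.

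Taking $Q$ primitive, Gauss's lemma gives $U_T=Q\Lambda_r$.

*Step 3: $Q(\gamma)$ is not too small.* We have $\deg Q\le w_T\le n/(2K+2)$. By (11) and (14), $M(Q)\le e^{4A}$. Tameness and (2) now give, for large $n$,
$$\frac{|Q(\gamma)|}{\|Q\|_2}\ge e^{-K-4A}\,e^{-(K+1)\deg Q}\ge e^{-n}.$$

*Step 4: many short polynomials have separated values.* The covering radius of $U_T$ in $\|\cdot\|_*$ is at most $R\doteq B_0e^\lambda\sqrt{2n}$. For $y\in[0,e^{-n}]$, the real polynomial $yQ/Q(\gamma)$ lies in the span of $U_T$ and has $\|\cdot\|_2$-norm at most one. A nearest point $P\in U_T$ satisfies
$$\|P\|_2\le R+1,\qquad|P(\gamma)-y|\le Re^{-An}.$$

Let $y$ range over a grid of mesh $(2R+3)e^{-An}$. For large $n$, this produces a set $\mathcal P\subset\Lambda_{2n}$ of at least $e^{(A-2)n}$ polynomials whose values at $\gamma$ are more than $2e^{-An}$ apart. Each has $\|P\|_1\le2nB$, where $B\doteq B_0e^\lambda+1$ does not depend on $n$.

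*Step 5: anti-concentration.* Fix an integer $L\ge2B$, and let $\Omega=\{0,\dots,L-1\}^{2n}$. For $y\in\mathbb R$, let
$$F=\Big\{\xi\in\Omega:\Big|\sum_t\gamma^t\xi_t-y\Big|\le e^{-An}\Big\}.$$
The translates $F+P$, for $P\in\mathcal P$, are disjoint and lie within $\|\cdot\|_1$-distance $2nB$ of $\Omega$. Therefore
$$|F||\mathcal P|\le\sum_{v\in\mathbb Z^{2n}}e^{2n-\operatorname{dist}_1(v,\Omega)/B}=e^{2n}\Big(L+\frac2{e^{1/B}-1}\Big)^{2n}\le(2eL)^{2n}.$$
It follows that $|F|/|\Omega|\le e^{-(A-6)n}$.

For a sum of any large length $t$, take $n=\lfloor t/2\rfloor$ and condition on the last term if $t$ is odd. We have $e^{-\rho t}\le e^{-An}$ and $e^{-(A-6)n}\le e^{-(\rho-4)t}$, which proves the claim. ∎

### C.3 The Exceptional Set

We use the following consequence of a theorem of Dubickas and Konyagin (1998). For each $A$ there is $B_A$ such that, for all $n$, at most $B_A^{1+n}$ integer polynomials have degree $n$ and Mahler measure at most $e^A$.

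**Proof of part 3.** If $\gamma$ is not tame, Definition 9 fails for some integer $A$. Let $Q\in\mathbb Z[x]$ be nonzero, with degree $n$ and $M(Q)\le e^A$. Its lowest nonzero coefficient has absolute value at least one, so its roots satisfy
$$\prod_{0<|z_i|<1}|z_i|^{-1}\le e^A.$$
At most $n_0=\lceil A/\log\frac2{1+\gamma}\rceil$ roots therefore satisfy $0<|z_i|\le(1+\gamma)/2$. Every other root is at distance at least $\delta_0=\min\{\gamma,(1-\gamma)/2\}$ from $\gamma$. If $\Delta$ is the distance from $\gamma$ to the nearest root, then
$$|Q(\gamma)|\ge\delta_0^{\,n}\min\{1,\Delta\}^{n_0}.$$

Since Definition 9 fails for every $K$, for each $u>0$ some such $Q$ has $\Delta\le e^{-u(1+n)}$. The discounts that fail for this $A$ are thus covered by intervals whose lengths, raised to any fixed power $\sigma>0$, sum to at most
$$\sum_{n\ge1}nB_A^{1+n}\big(2e^{-u(1+n)}\big)^\sigma.$$
This tends to zero as $u\to\infty$, so the set has Hausdorff dimension zero. Take the countable union over $A$. ∎

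## Appendix D. Proofs for Section 5

**Proof of Theorems 12 and 13.** Recall that $x_-=(x-|x|)/2$ and $x_+=(x+|x|)/2$.

*Upper bound for CVaR.* Suppose that $\mathrm{Loss}(N)<\tau\varepsilon$ for the utility $x_-$ and every initial stock. Given any policy, take its maximizing $c$ in (3). Some $N$-state policy loses less than $\tau\varepsilon$ from this stock. By (3), its CVaR is at most $\varepsilon$ below that of the given policy. Theorem 6 is uniform in the stock, so it gives the upper bound $\theta$.

*Upper bound for optimistic CVaR.* Suppose that $\mathrm{Loss}(N)<\tau\varepsilon$ for the utility $x_+$ and every initial stock. Let $v$ be the optimal optimistic CVaR minus $\varepsilon$, and define
$$g_\pi(c)\doteq-c+\tau^{-1}\mathbb E^\pi(c+G)_+.$$
By (4), $\sup_\pi g_\pi(c)\ge v+\varepsilon$ for every $c$. So for every $c$, some $\pi\in\Pi_N$ has $g_\pi(c)>v$.

Each $g_\pi$ is convex and tends to infinity as $|c|\to\infty$. The sets $\{g_\pi\le v\}$, for $\pi\in\Pi_N$, are therefore compact intervals, possibly empty, with no common point. By Helly's theorem, there are $\pi_1,\pi_2\in\Pi_N$ with $\max\{g_{\pi_1},g_{\pi_2}\}>v$ everywhere. The minimax theorem gives $p\in[0,1]$ with
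$$pg_{\pi_1}+(1-p)g_{\pi_2}\ge v\quad\text{on }[-D,D].$$
Choosing $\pi_1$ at time zero with probability $p$, and $\pi_2$ otherwise, defines a $2N$-state policy. The minimum in (4) is attained in $[-D,D]$, so this policy has optimistic CVaR at least $v$. Theorem 6 gives the upper bound $\theta/2$.

*Lower bounds.* Take an instance from Theorem 7 and add a new initial state with zero reward. It leads to the old initial state with probability $p_0=\min\{\tau,1-\tau\}$, and terminates otherwise.

Every policy now has $\mathbb P(G\ne0)\le p_0$, so zero is both a $\tau$-quantile and a $(1-\tau)$-quantile of $G$. By (3) and (4),
$$\mathrm{CVaR}_\tau(G)=\tau^{-1}\mathbb EG_-,\qquad\mathrm{OCVaR}_\tau(G)=\tau^{-1}\mathbb EG_+.$$
An $N$-state policy in the new instance induces one in the old instance. The lower bounds for $x_-$ and $x_+$ therefore carry over, multiplied by the constant $\gamma p_0/\tau$. ∎

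## Appendix E. Summary of Guarantees

| Discount | Concave utilities and CVaR | Convex utilities and optimistic CVaR |
|---|---|---|
| $1/\gamma$ Pisot or Salem | $0$ (polylogarithmically many states) | $0$ (polylogarithmically many states) |
| $p/q$ in lowest terms | $\log p/\log q$ | $\log p/(2\log q)$ |
| Any algebraic $\gamma$ | $\theta(\gamma)$ | $\theta(\gamma)/2$ |
| Transcendental, outside $\mathcal E$ | $1$ | $1/2$ |
| In $\mathcal E$ | at most $1$ | at most $1/2$ |

*Table 2: Memory exponents under Assumption 1.*
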